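# EXACT STEPSIZE CONDITIONS FOR THE INERTIAL SELF-ADAPTIVE RELAXED CQ ALGORITHM IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider consistent split feasibility problems defined by convex functions whose subdifferentials are bounded on bounded sets. Gibali, Mai and Vinh [9] proved that their inertial relaxed CQ algorithm converges weakly on these problems if the stepsize factors $\rho_k\in(0,4)$ stay away from $0$ and $4$. For the same iteration and inertial rule, we determine all nonnegative sequences $\{\rho_k\}$ such that every run on every such problem converges weakly to a solution. When $\limsup\rho_k<4$, the exact condition is $\sum\rho_k=\infty$. In general, the excess over $4$ must also be summable, and the factors near $4$ must obey an explicit spacing rule. For $0\le\rho_k\le4$, the condition $\sum\rho_k(4-\rho_k)=\infty$ is exact in finite dimensions but insufficient in $\ell^2$. For the Mann-type variant, with $0\le\rho_k\le4$ and the other parameters as in [9], we find the exact condition for strong convergence to the minimum-norm solution on the same class of problems.

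## 1. Introduction

The subject of this paper is the Split Feasibility Problem (SFP) of Censor and Elfving [6]. Given real Hilbert spaces $H_1,H_2$, a bounded linear operator $A:H_1\to H_2$ and closed convex sets $C\subseteq H_1$, $Q\subseteq H_2$, one seeks a point of

$$\Omega:=\{x\in C: Ax\in Q\}.\tag{1}$$

We take the sets in the form

$$C=\{x\in H_1:c(x)\le0\},\qquad Q=\{y\in H_2:q(y)\le0\},\tag{2}$$

with $c,q$ real-valued, convex and lower semicontinuous. We call the SFP *admissible* if $\Omega\ne\emptyset$ and $\partial c,\partial q$ are bounded on bounded sets. This is the class of problems treated in [9].

Byrne's CQ algorithm [5] projects onto $C$ and $Q$. Yang [17] replaced these sets by half-spaces. At a point $w^k$, choose $\xi^k\in\partial c(w^k)$ and $\zeta^k\in\partial q(Aw^k)$, and put

$$C_k=\{x:c(w^k)+\langle\xi^k,x-w^k\rangle\le0\},\qquad Q_k=\{y:q(Aw^k)+\langle\zeta^k,y-Aw^k\rangle\le0\}.\tag{3}$$

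Then $C\subseteq C_k$ and $Q\subseteq Q_k$. With $f_k(x)=\frac12\|(I-P_{Q_k})Ax\|^2$, whose gradient is $A^*(I-P_{Q_k})Ax$, the relaxed CQ step reads

$$x^{k+1}=P_{C_k}\big(w^k-\lambda_k\nabla f_k(w^k)\big).\tag{4}$$

Yang used $w^k=x^k$ and a constant stepsize in $(0,2/\|A\|^2)$. Dang et al. [7] added the inertial extrapolation of Alvarez and Attouch [1]. López et al. [12] avoided the norm of $A$ by taking $\lambda_k=\rho_kf_k(x^k)/\|\nabla f_k(x^k)\|^2$. Gibali, Mai and Vinh combined inertia with a stepsize of this kind. Their main result [9, Theorem 3.3] gives weak convergence on every admissible SFP when

$$0<\rho_k<4,\qquad\liminf_{k\to\infty}\rho_k(4-\rho_k)>0.\tag{5}$$

Later papers have developed other inertial rules, such as alternated inertia [16] and two-step inertia [13].

For the relaxed iteration of a single nonexpansive map, the analogue of (5) can be weakened to a divergent series, by theorems of Groetsch [10] and Reich [15]. This suggests the condition

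$$\sum_k\rho_k(4-\rho_k)=\infty.\tag{6}$$

Those theorems do not apply to (4), which is not the iteration of a fixed nonexpansive map. For projection methods with varying operators, divergent series are known to yield one weak cluster point that is a solution; see Bauschke and Borwein [3, Section 3]. This suffices in finite dimensions, but in general it leaves the other weak cluster points uncontrolled. Vanishing normalized steps with square-summable lengths were studied by Yang [18], but they follow a different rule.

**Question 1.** For which sequences $\{\rho_k\}$ does the conclusion of [9, Theorem 3.3] hold?

We answer this for all nonnegative sequences. Every run on every admissible SFP converges weakly to a solution if and only if the following three conditions hold, where $[t]_+=\max\{t,0\}$.

**(R1)** $\sum_k\rho_k=\infty$.

**(R2)** $\sum_k[\rho_k-4]_+<\infty$.

**(R3)** There are $\delta\in(0,2)$ and $N\ge1$ such that, for every sufficiently large $n$ with $\rho_n>4-\delta$, some $m\in\{n-N,\dots,n-1\}$ satisfies
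$$\rho_m\ge\delta\qquad\text{and}\qquad\max\{\rho_m,\dots,\rho_{n-1}\}\le4-\delta.$$

If $\limsup\rho_k<4$, then (R2) and (R3) are automatic. Thus $\rho_k$ may tend to $0$, or vanish on arbitrarily long intervals. In contrast, every sequence tending to $4$ violates (R3), so (6) is not sufficient. As in [9], "every run" refers to all permitted choices of inertial parameters and subgradients. Our counterexamples use zero inertia and specified subgradients. To our knowledge, the characterization is new even without inertia, that is, for the method of López et al.

Three ideas are borrowed. The weights that absorb the inertial term are those of Attouch and Cabot [2]. Comparing weak limits at the two ends of a block of iterations is in the spirit of Dye and Reich [8]. Slow rotation into new coordinates, used in one counterexample, comes from Hundal [11].

Section 2 contains auxiliary lemmas, and Section 3 answers Question 1. Section 4 gives the exact condition for the Mann-type method of [9] when $0\le\rho_k\le4$. Section 5 presents examples and consequences.

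## 2. Preliminaries

Below, $H$ is a real Hilbert space, and $\rightharpoonup$ and $\to$ denote weak and strong convergence. We use freely that convex lower semicontinuous functions are weakly lower semicontinuous. The first three lemmas are standard.

**Lemma 2.1.** ([4]) *Let $D\subseteq H$ be nonempty, closed and convex. For $x\in H$ and $y\in D$:*

1. $\langle x-P_Dx,y-P_Dx\rangle\le0$;
2. $\|P_Dx-y\|^2\le\|x-y\|^2-\|x-P_Dx\|^2$.

**Lemma 2.2.** ([4, Lemma 5.31]) *Suppose nonnegative sequences satisfy $E_{k+1}\le(1+b_k)E_k-d_k+e_k$, where $\sum b_k<\infty$ and $\sum e_k<\infty$. Then $\{E_k\}$ converges and $\sum d_k<\infty$.*

**Lemma 2.3.** ([14]) *Let $\emptyset\ne S\subseteq H$. If $\lim\|x^k-z\|$ exists for all $z\in S$, and all weak cluster points of $\{x^k\}$ lie in $S$, then $\{x^k\}$ converges weakly to a point of $S$.*

The next observation will identify a weak cluster point without any bound on the residual of the constraint $Ax\in Q$ along the corresponding subsequence.

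**Lemma 2.4.** *Let $a^j\rightharpoonup a$ and $b^j\rightharpoonup b$. If*
$$\limsup_j\big(\|b^j-a\|^2-\|a^j-a\|^2\big)\le0\le\liminf_j\big(\|b^j-b\|^2-\|a^j-b\|^2\big),$$
*then $a=b$.*

*Proof.* The first bracket minus the second equals $2\langle b^j-a^j,b-a\rangle$, which tends to $2\|b-a\|^2$. By hypothesis, this limit is nonpositive. $\square$

The last lemma holds for every reference point $p$. This matters because we shall apply it to a point not yet known to be a solution.

**Lemma 2.5.** *Let $w^k=x^k+\alpha_k(x^k-x^{k-1})$, where $0\le\alpha_k\le\theta<1$ and $\alpha_k\|x^k-x^{k-1}\|^2\le\epsilon_k\to0$. Then $\|w^k-x^k\|\to0$. Moreover, there are $\tau_k\in[1,(1-\theta)^{-1}]$ and $y^k\in H$ such that $\|y^k-x^k\|\to0$ and, for all $p\in H$,*

$$\|y^{k+1}-p\|^2\le\|y^k-p\|^2+\tau_k\big(\|x^{k+1}-p\|^2-\|w^k-p\|^2\big)+\frac{\epsilon_{k+1}}{(1-\theta)^2}.\tag{7}$$

*Proof.* Put $d_k=\|x^k-x^{k-1}\|^2$ and
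$$\tau_k=1+\sum_{i\ge1}\alpha_{k+1}\cdots\alpha_{k+i},\qquad\sigma_k=\alpha_k\tau_k,\qquad y^k=x^k+\sigma_k(x^k-x^{k-1}).$$
Then $1\le\tau_k\le(1-\theta)^{-1}$ and $\tau_k=1+\sigma_{k+1}$. Both limits follow from $\alpha_k^2d_k\le\epsilon_k$.

Write $\phi_k=\|x^k-p\|^2$. For each real $t$,
$$\|x^k+t(x^k-x^{k-1})-p\|^2=\phi_k+t(\phi_k-\phi_{k-1})+t(1+t)d_k.$$
Applying this identity to $y^{k+1}$, $y^k$ and $w^k$ gives
$$\|y^{k+1}-p\|^2-\|y^k-p\|^2=\tau_k\big(\phi_{k+1}-\|w^k-p\|^2\big)+\sigma_k(\alpha_k-\sigma_k)d_k+\tau_k\sigma_{k+1}d_{k+1}.$$
The middle term is nonpositive, and the last is at most $(1-\theta)^{-2}\epsilon_{k+1}$. $\square$

## 3. The self-adaptive relaxed CQ algorithm

### 3.1. The algorithm

**Algorithm 1.**

**Initialization:** Fix $\theta\in[0,1)$, $\eta\in[0,1]$, points $x^0,x^1\in H_1$, and nonnegative sequences $\{\rho_k\}$, $\{\epsilon_k\}$ with $\sum\epsilon_k<\infty$.

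**Iterative Step:** For $k\ge1$, pick $\alpha_k\in[0,\theta]$ with $\alpha_k\|x^k-x^{k-1}\|^2\le\epsilon_k$, and put
$$w^k=x^k+\alpha_k(x^k-x^{k-1}).$$
Form the sets (3), let $\eta_k=\max\{\eta,\|\nabla f_k(w^k)\|\}$, and compute

$$\lambda_k=\rho_k\frac{f_k(w^k)}{\eta_k^2},\qquad u^k=w^k-\lambda_k\nabla f_k(w^k),\qquad v^k=P_{C_k}u^k.\tag{8}$$

Set $x^{k+1}=v^k$.

Throughout, a quotient is read as $0$ when its denominator vanishes because $\eta_k=0$.

**Remark 1.** For $\eta=1$ this is the iteration of [9, Algorithm 1]. For $\eta=\theta=0$ it is that of [12]. We omit the stopping test $x^{k+1}=w^k$ of [9], since we allow $\rho_k=0$; see Remark 2.

### 3.2. Convergence analysis

We abbreviate
$$s_k=\frac{f_k(w^k)}{\eta_k},\qquad\mu_k=\rho_k[4-\rho_k]_+.$$
The following estimates are essentially those of [9, 12].

**Lemma 3.1.** *Let $z\in\Omega$, and compute (8) with any $\eta_k\ge\|\nabla f_k(w^k)\|$. Then*

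$$\|\nabla f_k(w^k)\|\le\|A\|\sqrt{2f_k(w^k)}\le\|A\|^2\|w^k-z\|,\tag{9}$$

$$s_k\le\tfrac12\|w^k-z\|,\qquad\|u^k-w^k\|\le\rho_ks_k,\tag{10}$$

$$\|v^k-z\|^2\le\|w^k-z\|^2-4\rho_ks_k^2+\|u^k-w^k\|^2-\|v^k-u^k\|^2,\tag{11}$$

$$c(w^k)\le\|\xi^k\|\,\|v^k-w^k\|,\qquad q(Aw^k)\le\|\zeta^k\|\sqrt{2\eta_ks_k}.\tag{12}$$

*Proof.* Let $d=(I-P_{Q_k})Aw^k$. Since $Az\in Q_k$, we have $\|d\|\le\|Aw^k-Az\|$, which gives (9). By Lemma 2.1(1),
$$\langle\nabla f_k(w^k),w^k-z\rangle=\langle d,Aw^k-Az\rangle\ge\|d\|^2=2f_k(w^k).$$
Hence $2f_k(w^k)\le\eta_k\|w^k-z\|$. In particular, $f_k(w^k)=\eta_ks_k$ even if $\eta_k=0$. This proves the first part of (10), and the second follows from (8).

The same inequality gives
$$\|u^k-z\|^2\le\|w^k-z\|^2-4\lambda_kf_k(w^k)+\|u^k-w^k\|^2.$$
As $\lambda_kf_k(w^k)=\rho_ks_k^2$, Lemma 2.1(2) yields (11). Finally, (12) follows from $v^k\in C_k$ and $P_{Q_k}Aw^k\in Q_k$. $\square$

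**Lemma 3.2.** *Apply Algorithm 1 to an admissible SFP and assume (R2). Then $\lim\|x^k-z\|$ exists for all $z\in\Omega$, and*

$$\sum_k\big(\mu_ks_k^2+\|x^{k+1}-u^k\|^2\big)<\infty.\tag{13}$$

*The sequences $\{w^k\},\{\xi^k\},\{\zeta^k\},\{\eta_k\},\{s_k\}$ are bounded.*

*Proof.* By (R2), $\{\rho_k\}$ is bounded and $b_k=\rho_k[\rho_k-4]_+$ is summable. From (10) and (11),
$$\|x^{k+1}-z\|^2-\|w^k-z\|^2\le b_ks_k^2-\mu_ks_k^2-\|x^{k+1}-u^k\|^2.$$
Take $y^k$ from Lemma 2.5 and put $E_k=\|y^k-z\|^2$. By (10), $s_k^2\le E_k+\|y^k-w^k\|^2$. Thus (7) gives
$$E_{k+1}\le\Big(1+\frac{b_k}{1-\theta}\Big)E_k-\mu_ks_k^2-\|x^{k+1}-u^k\|^2+\frac{b_k\|y^k-w^k\|^2}{1-\theta}+\frac{\epsilon_{k+1}}{(1-\theta)^2}.$$
Lemma 2.2 yields (13) and the convergence of $E_k$, hence of $\|x^k-z\|$. The boundedness assertions follow from (9), (10) and admissibility. $\square$

We can now prove the weak convergence theorem.

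**Theorem 3.3.** *Assume (R1)–(R3). On every admissible SFP, every sequence generated by Algorithm 1 converges weakly to a point of $\Omega$.*

*Proof.* Take $\delta,N$ from (R3). Call $k$ *ordinary* if $\rho_k\le4-\delta$, and *critical* otherwise. The differences between $x^k$, $w^k$ and $y^k$ tend to zero, so these sequences have the same weak limits along any subsequence.

**Step 1. Residuals.** For ordinary $k$ we have $\mu_k\ge\delta\rho_k$. By (13),

$$\sum_{k\text{ ordinary}}\rho_ks_k^2<\infty.\tag{14}$$

Along the ordinary indices, it follows that $\rho_ks_k\to0$. By (10) and (13), also $\|x^{k+1}-w^k\|\to0$ along these indices. Consequently $\|w^{k+1}-w^k\|\to0$ and, by (12), $[c(w^k)]_+\to0$ along them.

Suppose there are infinitely many critical indices. Let $n\to\infty$ through them, and take $m=m(n)$ from (R3). The at most $N$ indices $m,\dots,n-1$ are ordinary, so $\|w^n-w^m\|\to0$. Since $\rho_m\ge\delta$, (14) gives $s_m\to0$, and (12) gives $[q(Aw^m)]_+\to0$. By the subgradient inequality,
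$$c(w^n)\le c(w^m)+\|\xi^n\|\|w^n-w^m\|,\qquad q(Aw^n)\le q(Aw^m)+\|\zeta^n\|\|A\|\|w^n-w^m\|.$$
We have shown that

$$[c(w^k)]_+\to0\ \text{ along all indices},\qquad[q(Aw^k)]_+\to0\ \text{ along the critical indices}.\tag{15}$$

The second statement is void if there are finitely many critical indices.

**Step 2. A later subsequence that approaches $\Omega$ weakly.** Let $x^{k_j}\rightharpoonup\bar x$. By (15), $\bar x\in C$. Let $l_j$ be the first index $l\ge k_j$ that is critical or satisfies $\sum_{k=k_j}^{l}\rho_k\ge1$. It exists by (R1).

If $l_j$ is critical, put $n_j=l_j$. Otherwise, let $n_j$ minimize $s_k$ over $k_j\le k\le l_j$. In the latter case all these indices are ordinary, and
$$s_{n_j}^2\le\sum_{k=k_j}^{l_j}\rho_ks_k^2,$$
which is bounded by a tail of (14). Using (15) in the first case and (12) in the second, we obtain $[q(Aw^{n_j})]_+\to0$. After passing to a subsequence, we therefore have $x^{n_j}\rightharpoonup z$ with $z\in\Omega$.

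The indices $k_j\le k<n_j$ are ordinary, and their factors $\rho_k$ sum to less than $1$. The Cauchy–Schwarz inequality and (14) give

$$\sum_{k_j\le k<n_j}\rho_ks_k\le\Big(\sum_{k_j\le k<n_j}\rho_ks_k^2\Big)^{1/2}\to0.\tag{16}$$

**Step 3. The two weak limits coincide.** Since $\bar x\in C\subseteq C_k$,
$$\|x^{k+1}-\bar x\|\le\|u^k-\bar x\|\le\|w^k-\bar x\|+\rho_ks_k.$$
By boundedness, there is a constant $M$ with $\|x^{k+1}-\bar x\|^2-\|w^k-\bar x\|^2\le M\rho_ks_k$ for all $k$. Sum (7), with $p=\bar x$, over $k_j\le k<n_j$. By (16) and $\sum\epsilon_k<\infty$,
$$\limsup_j\big(\|y^{n_j}-\bar x\|^2-\|y^{k_j}-\bar x\|^2\big)\le0.$$
On the other hand, $\|y^{n_j}-z\|^2-\|y^{k_j}-z\|^2\to0$ by Lemma 3.2. Lemma 2.4 now gives $\bar x=z\in\Omega$.

Thus every weak cluster point is a solution, and Lemma 2.3 applies. $\square$

### 3.3. Necessity of the conditions

In all examples, $H_1=H_2$, $A=I$, $\alpha_k=0$ and $x^0=x^1$. Suppose that $Q_k=\{x:\langle\zeta^k,x\rangle\le0\}$, with $\zeta^k\ne0$ and $\langle\zeta^k,x^k\rangle\ge0$. Then (8) becomes

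$$u^k=x^k-\lambda_k\frac{\langle\zeta^k,x^k\rangle}{\|\zeta^k\|^2}\zeta^k,\qquad\lambda_k=\frac{\rho_k}{2}\,\frac{D_k^2}{\max\{\eta,D_k\}^2},\qquad D_k=\frac{\langle\zeta^k,x^k\rangle}{\|\zeta^k\|}.\tag{17}$$

In particular, $0\le\lambda_k\le\rho_k/2$, and $\lambda_k=\rho_k/2$ whenever $D_k\ge1$.

**Lemma 3.4.** *If $\sum\mu_k<\infty$, there is a finite-dimensional admissible SFP with $\Omega=\{0\}$ and a run of Algorithm 1 with $\|x^k\|\ge1$ for all $k$.*

*Proof.* Choose $K$ such that $\mu_k\le2$ for $k\ge K$, and let $R=\prod_{k\ge K}(1-\mu_k/4)^{-1/2}\in[1,\infty)$. In $\mathbb R^K$, take $c=0$, $q=\|\cdot\|_\infty$ and $x^1=(R,\dots,R)$. Always use a signed coordinate vector as the subgradient of $q$.

While $\|x^k\|_\infty\ge1$, step $k$ multiplies one coordinate of largest modulus by $1-\rho_k/2$ and leaves the others unchanged. Some coordinate is untouched during the first $K-1$ steps, so $\|x^k\|_\infty\ge R$ for $k\le K$. Since $(1-\rho_k/2)^2\ge1-\mu_k/4$, induction gives
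$$\|x^k\|_\infty^2\ge R^2\prod_{K\le i<k}(1-\mu_i/4)\ge1\qquad(k\ge K).\qquad\square$$

The other examples lie in $\ell^2$. Label an orthonormal basis as $\{e_0\}\cup\{e_j,a_j,h_j:j\ge1\}$, and set
$$b_j=(e_0+e_j)/\sqrt2.$$
Then $\|b_j\|=1$ and $\langle b_i,b_j\rangle=\frac12$ for $i\ne j$. We first run the iteration with prescribed sets

$$C_k=\{x:\langle\xi^k,x\rangle\le0\},\qquad Q_k=\{x:\langle\zeta^k,x\rangle\le0\},\tag{18}$$

and construct $c$ and $q$ afterwards. We start at $x^1=4a_1$. Every iterate will have the form

$$x^k=r_kp^k+\sum_{i<k}t_ih_i,\qquad r_k>0,\quad t_i\ge0,\tag{19}$$

where the *direction* $p^k$ equals $\cos\varphi\,a_j+\sin\varphi\,b_j$ for some $j$ and some $\varphi\in[0,\pi/2]$.

We use four moves. In the first three, $\xi^k=0$ and hence $x^{k+1}=u^k$. In the last three, $t_k=0$. The positive weights $\omega_j,\omega'_k$ do not affect (18) and will be fixed later.

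**Wait.** Here $p^k=p^{k+1}=a_j$. Take $\zeta^k=\omega_j(a_j-\kappa_kh_k)$ with $\kappa_k=(2^{k+1}\rho_k)^{1/2}$. By (17), $t_k\ge0$ and

$$\frac{r_{k+1}}{r_k}=1-\frac{\lambda_k}{1+\kappa_k^2}\ge1-2^{-k-2}.\tag{20}$$

**Jump.** Here $(p^k,p^{k+1})$ is $(a_j,a_{j+1})$, $(a_j,b_j)$ or $(b_j,a_{j+1})$. The move requires $\rho_k>2$ and $r_k\ge2$. Take $\zeta^k=p^k-\kappa_kp^{k+1}$, multiplied by $\omega_j$ if $p^k=a_j$, with $\kappa_k>0$ chosen so that $\lambda_k=1+\kappa_k^2$.

Such a choice exists. Indeed, $D_k=r_k/\sqrt{1+\kappa_k^2}$, so $\lambda_k$ depends continuously on $\kappa_k$. When $1+\kappa_k^2=\frac12\min\{\rho_k,8\}$, we have $D_k\ge1$ and thus $\lambda_k\ge1+\kappa_k^2$. When $1+\kappa_k^2=\rho_k/2$, the reverse inequality holds. The intermediate value theorem and (17) give a move with

$$\frac{r_{k+1}}{r_k}=\kappa_k,\qquad\tfrac12\min\{\rho_k,8\}-1\le\kappa_k^2\le\tfrac12\rho_k-1.\tag{21}$$

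**Shrink.** Here $p^k=p^{k+1}=b_j$ and $\rho_k<2$. Take $\zeta^k=b_j$. Then

$$r_{k+1}/r_k=1-\lambda_k\ge1-\rho_k/2.\tag{22}$$

**Rotate.** Here $p^k$ and $p^{k+1}$ lie in the plane of $a_j,b_j$, at angles $0\le\varphi_k<\varphi_{k+1}\le\pi/2$. Take
$$\zeta^k=b_j,\qquad\xi^k=\omega'_k(\sin\varphi_{k+1}\,a_j-\cos\varphi_{k+1}\,b_j).$$
Then $u^k=x^k-\lambda_kr_k\sin\varphi_k\,b_j$ and $\langle\xi^k,u^k\rangle>0$. The projection onto $C_k$ removes the component along $\xi^k$. The remaining planar part is $r_{k+1}p^{k+1}$, where

$$\frac{r_{k+1}}{r_k}=\cos(\varphi_{k+1}-\varphi_k)-\lambda_k\sin\varphi_k\sin\varphi_{k+1}\ge1-\frac{(\varphi_{k+1}-\varphi_k)^2}{2}-\frac{\rho_k}{2}\sin\varphi_k.\tag{23}$$

We use this move only when the right side is positive.

A *path* is an infinite succession of finite stages $j=1,2,\dots$. Stage $j$ starts with direction $a_j$ and has one of the following forms, the first stage being of form (O):

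- **(O)** waits, then a jump to $a_{j+1}$;
- **(A)** waits, a jump to $b_j$, shrinks, then a jump to $a_{j+1}$;
- **(B)** rotations from $a_j$ to $b_j$, then a jump to $a_{j+1}$.

The numbers of waits and shrinks may be zero.

**Lemma 3.5.** *Consider a path for which the factors $\rho_k$ at the jumps from the directions $b_j$ are bounded. This path is a run of Algorithm 1 on an admissible SFP with Lipschitz sublinear $c,q$ and with $x^1\in C$.*

*Proof.* We choose the weights so that $\{\xi^k\}$ and $\{\zeta^k\}$ are bounded and

$$\langle\zeta^i,x^k\rangle\le\langle\zeta^k,x^k\rangle,\qquad\langle\xi^i,x^k\rangle\le\langle\xi^k,x^k\rangle\qquad\text{for all }i,k.\tag{24}$$

This suffices. Indeed, $q=\sup_i\langle\zeta^i,\cdot\rangle$ and $c=\sup_i\langle\xi^i,\cdot\rangle$ are then Lipschitz and sublinear, and $0\in\Omega$. By (24), $\zeta^k\in\partial q(x^k)$ and $\xi^k\in\partial c(x^k)$, and the sets (3) equal (18). Also $c(x^1)=0$, because $\xi^1=0$.

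*The vectors $\zeta^i$.* Each is of type $a_j$, namely $\omega_j(a_j-\kappa g)$, or of type $b_j$, namely $b_j-\kappa g$. Here $\kappa\ge0$, and $g$ is one of the vectors $a_l,b_l,h_l$. Only finitely many vectors have type $a_j$, so we can choose $\omega_j$ to make their norms at most $1$. The vectors of the types $b_j$ are uniformly bounded by (21).

By (19), $\langle g,x^k\rangle\ge0$ for all $k$. Hence $\langle\zeta^i,x^k\rangle$ is at most $\omega_j\langle a_j,x^k\rangle$ or $\langle b_j,x^k\rangle$, according to the type of $\zeta^i$. Equality holds when $i=k$.

If $\zeta^k$ has type $a_j$, then $x^k$ is orthogonal to all $b_l$ and to all $a_l$ with $l\ne j$. The first inequality in (24) follows. If $\zeta^k$ has type $b_j$, then $0\le\langle b_l,x^k\rangle\le\langle b_j,x^k\rangle$ for all $l$. Moreover, $\langle a_l,x^k\rangle$ can be nonzero only if $l=j$ and stage $j$ has form (B), in which case no vector has type $a_j$. The inequality follows again.

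*The vectors $\xi^i$.* In each stage of form (B), give the first rotation the weight $1$, and set $\omega'_{k+1}=\omega'_k\sin(\varphi_{k+1}-\varphi_k)$ for the later ones. Then $\|\xi^k\|\le1$ and $\langle\xi^k,x^k\rangle\ge0$ for every $k$. So only the case where step $i$ is a rotation, say in stage $j$, needs checking.

If step $k$ is outside this stage, then $\langle a_j,x^k\rangle=0$ and $\langle\xi^i,x^k\rangle\le0$. If it is inside, then
$$\langle\xi^i,x^k\rangle=\omega'_ir_k\sin(\varphi_{i+1}-\varphi_k).$$
For $i<k$ this is nonpositive. For $i>k$ it is at most $\omega'_{k+1}r_k=\langle\xi^k,x^k\rangle$. This proves (24). $\square$

The main result follows.

**Theorem 3.6.** *Fix $\theta,\eta,\{\epsilon_k\}$ as in Algorithm 1 and a nonnegative sequence $\{\rho_k\}$. The following are equivalent.*

1. *On every admissible SFP, every sequence generated by Algorithm 1 converges weakly to a point of $\Omega$.*
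2. *Conditions (R1), (R2) and (R3) hold.*

*If statement 2 fails, there is a counterexample to statement 1 with $A=I$, Lipschitz sublinear $c,q$, zero inertia and $x^0=x^1\in C$.*

*Proof.* Sufficiency is Theorem 3.3. For necessity, define the *loss* of a move as $[1-r_{k+1}/r_k]_+$. As long as the losses sum to at most $\frac12$, we have $r_k\ge r_1/2=2$, as the jumps require. By (20), all waits together lose at most $\frac14$.

**Case 1. (R1) fails.** Then $\sum\mu_k<\infty$, and the example of Lemma 3.4 applies.

**Case 2. (R2) fails.** Use only stages of form (O), and jump exactly at the infinitely many indices with $\rho_k>4$. By (21), these jumps have no loss and satisfy
$$\kappa_k^2\ge1+\tfrac12\min\{\rho_k-4,4\}.$$
Since $\sum[\rho_k-4]_+=\infty$, the product of these factors diverges. Hence $r_k\to\infty$. By Lemma 3.5, we obtain an unbounded run.

**Case 3. (R2) holds and (R3) fails.** Now $\{\rho_k\}$ is bounded. Put $N_j=2^{j+4}$, $\delta_j=N_j^{-2}$ and $n_0=0$. For $j\ge1$, choose $n_j>n_{j-1}+N_j$ such that $\rho_{n_j}>4-\delta_j$ and no $m$ satisfies the requirements of (R3) for $(n,\delta,N)=(n_j,\delta_j,N_j)$.

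Stage $j$ consists of the steps $n_{j-1}<k\le n_j$. Stage 1 has form (O). By (21), a jump with $\rho_k>4-\delta_j$ loses at most $\delta_j/2$. For $j\ge2$ there are two possibilities.

*(a) Some $m\in[n_j-N_j,n_j)$ has $\rho_m\ge\delta_j$.* Take the largest such $m$. Then $\rho_k<\delta_j$ for $m<k<n_j$, and the choice of $n_j$ forces $\rho_m>4-\delta_j$. Use form (A), with jumps at $m$ and $n_j$. By (22), the jumps and shrinks lose at most $(N_j+1)\delta_j/2\le1/N_j$ in total.

*(b) All $k\in[n_j-N_j,n_j)$ have $\rho_k<\delta_j$.* Use form (B). By (23), the angles up to index $n_j-N_j$ can be taken so small that the finitely many rotations before that index lose at most $1/N_j$ in total. Divide the remaining angle into $N_j$ equal parts. The whole stage then loses at most
$$\frac1{N_j}+N_j\Big(\frac{\pi^2}{8N_j^2}+\frac{\delta_j}2\Big)+\frac{\delta_j}2\le\frac3{N_j}.$$

The total loss is at most $\frac14+\sum_j3/N_j<\frac12$. By induction, all moves are permitted and $r_k\ge2$ throughout. Lemma 3.5 shows that the path is a run of Algorithm 1. For $j\ge2$ we have $p^{n_j}=b_j$ and $p^{n_j+1}=a_{j+1}$, so
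$$\langle x^{n_j},e_0\rangle\ge\sqrt2,\qquad\langle x^{n_j+1},e_0\rangle=0.$$
The run does not converge weakly. $\square$

**Remark 2.** If $\rho_k>0$ and $x^{k+1}=w^k$, then (11) gives $s_k=0$, and (12) gives $w^k\in\Omega$. Without inertia, a run that enters $\Omega$ is constant from then on. So for positive factors, none of the counterexamples triggers the stopping test of [9].

For comparison we record the finite-dimensional answer. Its sufficiency part is the classical argument mentioned in Section 1.

**Corollary 3.7.** *Let $0\le\rho_k\le4$. Every run of Algorithm 1 on every admissible SFP with $\dim H_1<\infty$ converges to a solution if and only if (6) holds.*

*Proof.* Necessity is Lemma 3.4. If (6) holds, (13) gives a subsequence along which $s_k\to0$, and then $\|x^{k+1}-w^k\|\to0$ along it. By (12), $\{x^k\}$ has a cluster point $z\in\Omega$. Since $\lim\|x^k-z\|$ exists, it is zero. $\square$

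## 4. Strong convergence theorem

We turn to the Mann-type iteration of [9, Algorithm 2], again without a stopping test.

**Algorithm 2.**

**Initialization:** Fix $\theta\in[0,1)$, $x^0,x^1\in H_1$, $\rho_k\in[0,4]$, $\beta_k,\gamma_k\in(0,1)$ and $\epsilon_k\ge0$ such that
$$\gamma_k\to0,\qquad\sum_k\gamma_k=\infty,\qquad\frac{\epsilon_k}{\gamma_k}\to0,\qquad\beta:=\inf_k\beta_k(1-\beta_k-\gamma_k)>0.$$

**Iterative Step:** For $k\ge1$, pick $\alpha_k\in[0,\theta]$ with $\alpha_k\|x^k-x^{k-1}\|\le\epsilon_k$, and put $w^k=x^k+\alpha_k(x^k-x^{k-1})$. Form the sets (3), and compute (8) with
$$\eta_k=\big(\|\nabla f_k(w^k)\|^2+\|w^k-P_{C_k}w^k\|^2\big)^{1/2}.$$
Set
$$x^{k+1}=(1-\beta_k-\gamma_k)w^k+\beta_kv^k.$$

In [9, Theorem 4.2], strong convergence to $x^*=P_\Omega0$ is obtained under $\inf\rho_k(4-\rho_k)>0$. We show that the exact condition is the following.

**(S)** For all integers $m_j\le n_j$ with $m_j\to\infty$,
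$$\sup_j\sum_{k=m_j}^{n_j}\rho_k<\infty\quad\Longrightarrow\quad\sum_{k=m_j}^{n_j}\gamma_k\to0.$$

**Lemma 4.1.** *Apply Algorithm 2 to an admissible SFP. The closed convex hull $B$ of $\{x^k:k\ge1\}\cup\{x^*\}$ is bounded. There is $M\ge(\operatorname{diam}B)^2$ such that, for all $z\in\Omega\cap B$, $p\in C\cap B$ and $k\ge1$,*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\tfrac\beta2\big(\rho_ks_k^2+\|v^k-w^k\|^2\big)+M\gamma_k,\tag{25}$$

$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2+M(\rho_ks_k+\gamma_k).\tag{26}$$

*Moreover,*

$$\|x^{k+1}-x^*\|^2\le(1-\gamma_k)\|x^k-x^*\|^2+2\gamma_k\langle x^*,x^*-x^k\rangle+o(\gamma_k).\tag{27}$$

*Proof.* Put $G_k=4\rho_ks_k^2-\|u^k-w^k\|^2$. By (10) and $\rho_k\le4$, we have $G_k\ge0$. So (11) gives $\|v^k-x^*\|\le\|w^k-x^*\|$, and
$$\|x^{k+1}-x^*\|\le(1-\gamma_k)\|x^k-x^*\|+\gamma_k\big(\|x^*\|+\epsilon_k/\gamma_k\big).$$
Thus $\{x^k\}$ is bounded. So are $w^k,v^k,\xi^k,\zeta^k,s_k$ and $\eta_k$, by Lemma 3.1, admissibility and $x^*\in C_k$.

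Let $\hat w^k=(1-\beta_k)w^k+\beta_kv^k$, so that $x^{k+1}=\hat w^k-\gamma_kw^k$. Put
$$X_k=G_k+\|v^k-u^k\|^2+\|v^k-w^k\|^2.$$
For $z\in\Omega$, (11) and $\beta_k(1-\beta_k)\ge\beta$ give
$$\begin{aligned}\|\hat w^k-z\|^2&=(1-\beta_k)\|w^k-z\|^2+\beta_k\|v^k-z\|^2-\beta_k(1-\beta_k)\|v^k-w^k\|^2\\&\le\|w^k-z\|^2-\beta X_k.\end{aligned}$$
Since $4\rho_ks_k^2=G_k+\|u^k-w^k\|^2\le2X_k$, we have $\rho_ks_k^2+\|v^k-w^k\|^2\le2X_k$. For $p\in C$, (10) gives $\|\hat w^k-p\|\le\|w^k-p\|+\rho_ks_k$. Both $\|x^{k+1}-\hat w^k\|$ and $\|w^k-x^k\|$ are $O(\gamma_k)$, so (25) and (26) follow.

Finally, expanding $\|\hat w^k-\gamma_kw^k-x^*\|^2$ yields
$$\begin{aligned}\|x^{k+1}-x^*\|^2\le{}&\|w^k-x^*\|^2-2\gamma_k\langle w^k,w^k-x^*\rangle\\&-\beta\|v^k-w^k\|^2+2\gamma_k\|w^k\|\|v^k-w^k\|+\gamma_k^2\|w^k\|^2.\end{aligned}$$
The second line is at most $(1+1/\beta)\gamma_k^2\|w^k\|^2$. The right side of the first line equals $(1-2\gamma_k)\|w^k-x^*\|^2+2\gamma_k\langle x^*,x^*-w^k\rangle$. Replacing $w^k$ by $x^k$ changes it by $O(\epsilon_k)=o(\gamma_k)$, which proves (27). $\square$

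**Theorem 4.2.** *Fix the scalar parameters as in Algorithm 2. Every run on every admissible SFP converges strongly to the minimum-norm solution if and only if (S) holds.*

*Proof.* **Necessity.** Take $H_1=H_2=\mathbb R$, $A=I$, $c=0$, $q(y)=1-y$ and $\alpha_k=0$. Then $x^*=1$ and
$$x^{k+1}=(1-\gamma_k)x^k+\tfrac12\beta_k\rho_k[1-x^k]_+.$$
Suppose $x^k\to1$, and let $m_j,n_j$ satisfy the premise of (S). Then
$$\sum_{k=m_j}^{n_j}\gamma_kx^k=x^{m_j}-x^{n_j+1}+\frac12\sum_{k=m_j}^{n_j}\beta_k\rho_k[1-x^k]_+\to0.$$
Since eventually $x^k\ge\frac12$, (S) follows.

**Sufficiency.** Condition (S) and $\sum\gamma_k=\infty$ imply $\sum\rho_k=\infty$. Let $I(k)$ be the shortest integer interval that starts at $k$ and on which the factors $\rho_i$ sum to at least $1$. This sum is at most $5$. By (S),

$$\sum_{i\in I(k)}\gamma_i\to0\qquad(k\to\infty).\tag{28}$$

The set $B$ is separable, so $\Omega\cap B$ contains a dense sequence $\{z_l\}_{l\ge1}$. Define
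$$\Delta_k(z)=\|x^k-z\|^2-\|x^{k+1}-z\|^2+M\gamma_k,\qquad\Delta_k=\sum_{l\ge1}2^{-l}\Delta_k(z_l).$$
By (25), each $\Delta_k(z_l)$ is nonnegative. For every finite integer interval $J$, (25) and telescoping give

$$\Delta_k\ge\tfrac\beta2\big(\rho_ks_k^2+\|v^k-w^k\|^2\big),\qquad\sum_{k\in J}\Delta_k\le M\Big(1+\sum_{k\in J}\gamma_k\Big).\tag{29}$$

**Step 1.** *If $k_j\to\infty$, $\sum_{k\in I(k_j)}\Delta_k\to0$ and $x^{k_j}\rightharpoonup\bar x$, then $\bar x\in\Omega$.*

Let $n_j$ minimize $s_k$ on $I(k_j)$. By (29), $s_{n_j}\to0$, and $\|v^k-w^k\|\to0$ along both $\{k_j\}$ and $\{n_j\}$. Pass to a subsequence with $x^{n_j}\rightharpoonup z$. By (12), $\bar x\in C\cap B$ and $z\in\Omega\cap B$. Furthermore,
$$\sum_{k\in I(k_j)}\rho_ks_k\le\Big(5\sum_{k\in I(k_j)}\rho_ks_k^2\Big)^{1/2}\to0.$$
Together with (26) and (28), this gives
$$\limsup_j\big(\|x^{n_j}-\bar x\|^2-\|x^{k_j}-\bar x\|^2\big)\le0.$$
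For each fixed $l$,
$$\|x^{k_j}-z_l\|^2-\|x^{n_j}-z_l\|^2\le2^l\sum_{k\in I(k_j)}\Delta_k\to0.$$
The left side is Lipschitz in $z_l$, uniformly in $j$. By density, $\liminf_j(\|x^{n_j}-z\|^2-\|x^{k_j}-z\|^2)\ge0$. Lemma 2.4 yields $\bar x=z\in\Omega$.

**Step 2.** Fix $\nu,T>0$, and let $U=\{k:\langle x^*,x^*-x^k\rangle>\nu\}$. By Lemma 2.1(1), $\langle x^*,x^*-z\rangle\le0$ for $z\in\Omega$. Step 1 and weak compactness therefore give $\kappa>0$ such that

$$\sum_{i\in I(k)}\Delta_i\ge\kappa\qquad\text{for all sufficiently large }k\in U.\tag{30}$$

For large $n$, let $m=m(n)$ be the largest index with $\sum_{m\le k<n}\gamma_k\ge T$. This sum is at most $T+1$, and $m\to\infty$ as $n\to\infty$.

Cover $U\cap[m,n)$ by disjoint intervals $I(k)$, each starting at the first element not yet covered. By (28), for large $n$ they all lie in one interval on which the $\gamma_i$ sum to at most $T+2$. By (29) and (30), there are at most $M(T+3)/\kappa$ of them. Using (28) again, we obtain

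$$\sum_{k\in U\cap[m,n)}\gamma_k\to0\qquad(n\to\infty).\tag{31}$$

**Step 3.** Iterate (27) from $m$ to $n$. We have
$$\prod_{m\le k<n}(1-\gamma_k)\le e^{-T},\qquad\sum_{m\le k<n}\gamma_k\prod_{k<i<n}(1-\gamma_i)\le1.$$
The inner product in (27) is bounded, and it is at most $\nu$ outside $U$. By (31),
$$\limsup_n\|x^n-x^*\|^2\le Me^{-T}+2\nu.$$
Letting $T\to\infty$ and $\nu\to0$ gives $x^n\to x^*$. $\square$

## 5. Examples and consequences

### 5.1. Stepsize schedules

Table 1 applies Corollary 3.7 and Theorem 3.6 to schedules that all violate (5). An entry "yes" means that every run on every admissible SFP converges weakly to a solution. The last two rows show that the order of the factors matters in infinite dimensions.

| Factors $\rho_k$ | Finite dimensions | All Hilbert spaces |
|---|---|---|
| $1/k$ | yes | yes |
| $4-1/k$ | yes | no |
| $2,4,2,4,\dots$ | yes | yes |
| $2,4,4,2,4,4,\dots$ | yes | no |
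| blocks $(2,4,0,\dots,0)$, with $j$ zeros in block $j$ | yes | yes |
| blocks $(4,2,0,\dots,0)$, with $j$ zeros in block $j$ | yes | no |

**Table 1.** Guaranteed convergence of Algorithm 1.

### 5.2. Infrequent use of the operator

A step with $\rho_k=0$ needs no evaluation of $A$, $A^*$ or $q$. Let $\rho_k=2$ at indices $k_1<k_2<\cdots$ and $\rho_k=0$ elsewhere. By Theorem 3.3, Algorithm 1 converges weakly on every admissible SFP, however fast $k_i$ grows.

For Algorithm 2 with $\gamma_k=1/(k+1)$, condition (S) holds exactly when $k_{i+1}/k_i\to1$. Indeed, intervals with bounded sums of factors contain boundedly many $k_i$, and $\sum_{k_i\le k<k_{i+1}}\gamma_k=\log(k_{i+1}/k_i)+o(1)$.

### 5.3. Prescribed stepsizes

The analysis also allows vanishing stepsizes in the methods of [17, 7], with the inertial rule of Algorithm 1.

**Corollary 5.1.** *Consider an admissible SFP with $A\ne0$. In Algorithm 1, replace the stepsizes by numbers $\lambda_k\ge0$ such that $\sum\lambda_k=\infty$ and $\limsup\lambda_k<2/\|A\|^2$. Then the iterates converge weakly to a solution.*

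*Proof.* Lemma 3.2 and Theorem 3.3 use only two properties of $\eta_k$: it is at least $\|\nabla f_k(w^k)\|$, and it is bounded whenever $\{w^k\}$ is. By (9), $\eta_k=\|A\|\sqrt{2f_k(w^k)}$ has both. With this choice and $\rho_k=2\|A\|^2\lambda_k$, formula (8) produces the prescribed step. These factors satisfy (R1) and $\limsup\rho_k<4$. $\square$

## Conclusions

For consistent SFPs whose defining functions have subdifferentials bounded on bounded sets, conditions (R1)–(R3) describe exactly when all runs of the inertial algorithm of [9] converge weakly to a solution. The two ends of the interval $(0,4)$ behave differently. Factors tending to $0$ need only have a divergent sum, whereas every sequence of factors tending to $4$ admits a counterexample in $\ell^2$. For the Mann-type variant with factors in $[0,4]$, no spacing rule is needed, and (S) is the exact condition for strong convergence to the minimum-norm solution. The necessity statements concern the whole class of problems and runs, so a particular problem or inertial choice may allow other schedules.

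## References

[1] F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.*, 9 (2001), 3–11.

[2] H. Attouch and A. Cabot, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators, *Math. Program.*, 184 (2020), 243–287.

[3] H. H. Bauschke and J. M. Borwein, On projection algorithms for solving convex feasibility problems, *SIAM Rev.*, 38 (1996), 367–426.

[4] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[5] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Problems*, 18 (2002), 441–453.

[6] Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms*, 8 (1994), 221–239.

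[7] Y. Dang, J. Sun and H. Xu, Inertial accelerated algorithms for solving a split feasibility problem, *J. Ind. Manag. Optim.*, 13 (2017), 1383–1394.

[8] J. M. Dye and S. Reich, Unrestricted iterations of nonexpansive mappings in Hilbert space, *Nonlinear Anal.*, 18 (1992), 199–207.

[9] A. Gibali, D. T. Mai and N. T. Vinh, A new relaxed CQ algorithm for solving split feasibility problems in Hilbert spaces and its applications, *J. Ind. Manag. Optim.*, 15 (2019), 963–984.

[10] C. W. Groetsch, A note on segmenting Mann iterates, *J. Math. Anal. Appl.*, 40 (1972), 369–372.

[11] H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.*, 57 (2004), 35–61.

[12] G. López, V. Martín-Márquez, F. Wang and H.-K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Problems*, 28 (2012), 085004.

[13] C. C. Okeke, A. Adamu and K. O. Okorie, Strong convergence theorem involving two-step inertial technique without on-line rule for split feasibility problem, *J. Nonlinear Model. Anal.*, 7 (2025), 1307–1331.

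[14] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, 73 (1967), 591–597.

[15] S. Reich, Weak convergence theorems for nonexpansive mappings in Banach spaces, *J. Math. Anal. Appl.*, 67 (1979), 274–276.

[16] Y. Shehu and A. Gibali, New inertial relaxed method for solving split feasibilities, *Optim. Lett.*, 15 (2021), 2109–2126.

[17] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, *Inverse Problems*, 20 (2004), 1261–1266.

[18] Q. Yang, On variable-step relaxed projection algorithm for variational inequalities, *J. Math. Anal. Appl.*, 302 (2005), 166–179.
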